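\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\def\N{{\mathbb N}}\def\Z{{\mathbb Z}}\def\R{{\mathbb R}}
\def\T{{\mathbb T}}\def\C{{\mathbb C}}\def\Q{{\mathbb Q}}
\def\K{{\mathbb K}}\def\F{{\mathbb F}}\def\D{{\mathbb D}}
\newcommand{\cL}{\mathcal L}\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\ltd}{{L^2(\R^d)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\tr}{tr}
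\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Partially coherent STFT phase retrieval]{Lattice uniqueness in partially coherent\\ STFT phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grohs and Liehr proved that samples of a spectrogram on a separable or symplectic lattice never determine all functions in $L^2(\R^d)$ up to a global phase, whatever the window and the density. We show that this barrier can be removed by averaging the spectrogram before it is sampled, as happens in ptychography with a partially coherent source. Two uniqueness theorems are proved, both for all of $L^2(\R^d)$ and in every dimension. The first concerns the Gaussian window. For every $N\geq4$, every lattice with sufficiently small covering radius, and almost every choice of $N$ sufficiently small displacements, the lattice samples of any positively weighted sum of the $N$ displaced spectrograms determine the signal. The second needs no density assumption. If the symplectic form takes an irrational value on the lattice, then there is a positive Schwartz averaging kernel, depending only on the lattice, which gives uniqueness for every window whose ambiguity function is non-zero on a dense set. The proofs rest on a linear disjointness theorem for holomorphic and antiholomorphic functions on a lattice, and on an uncertainty principle for operators of finite rank.
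\end{abstract}

\maketitle

\section{Introduction}

For $z=(x,\omega)\in\R^{2d}$ let $\pi(z)g(t)=e^{2\pi i\omega\cdot t}g(t-x)$. The short-time Fourier transform (STFT) of $f\in\ltd$ with window $g\in\ltd$ is
$$
V_gf(z)=\ip{f}{\pi(z)g},
$$
and $|V_gf|^2$ is the spectrogram of $f$. If $g$ is a reasonable window and $\cL\subseteq\R^{2d}$ is a fine lattice, then the samples of $V_gf$ on $\cL$ determine $f$ \cite{Gro}. The \emph{STFT phase retrieval} problem asks whether the samples of the spectrogram determine $f$ up to the equivalence
$$
f\sim h\iff f=\tau h\ \text{ for some }\tau\in\C\text{ with }|\tau|=1 .
$$
On lattices they do not. For $d=1$ this was shown by Alaifari and Wellershoff for the Gaussian window \cite{AW}, and by Grohs and Liehr for all windows \cite{GL22}. In \cite{GL23}, the starting point of the present article, Grohs and Liehr construct counterexamples in every dimension, for every window, and for every set $S(\R^d\times\Lambda)$ with $S$ a symplectic matrix and $\Lambda\subseteq\R^d$ a lattice. These sets contain all separable and all symplectic lattices.

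Three ways around this barrier are known. One may restrict the class of signals \cite{GLinj}. One may give up the lattice, and use square-root lattices \cite{GLsqrt}, unions of three perturbed lattices \cite{GLRfock}, or the uniformly discrete sets constructed by de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT}. Finally, one may record several spectrograms separately. For $d=1$, four suitable windows suffice on lattices of density at least four by Grohs, Liehr and Rathmair \cite{GLRmulti}, and of density at least two by Sun and Zhou \cite{SZ}.

These results leave open what causes the barrier. It could be that no quadratic time-frequency representation which is covariant under time-frequency shifts can be sampled on a lattice. It could also be that the obstruction is a peculiarity of the spectrogram. We show that the first alternative is false. One lattice, with one non-negative number recorded at each of its points, can determine every signal, and it is enough to blur the spectrogram in a suitable way.

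\subsection{Motivation: Partially coherent ptychography}

In \cite[Section 1.1]{GL23}, ptychographic data are modelled by the values of $|V_gf|^2$ on a separable lattice, with $f$ the object and $g$ the probe. This presupposes perfectly coherent illumination. If the source is extended, or if the probe vibrates during the exposure, then position and tilt of the probe fluctuate, and the detector adds up the resulting intensities; see \cite{TM} for such mixed-state models. When the fluctuations are distributed according to a finite positive measure $\nu$ on $\R^{2d}$, one samples the \emph{averaged spectrogram}
\begin{equation}\label{eq:Q}
Q_{g,\nu}f(z)=\int|V_{\pi(p)g}f(z)|^2\,d\nu(p)=\int|V_gf(z+p)|^2\,d\nu(p).
\end{equation}
The coherent case is $\nu=\delta_0$. In quantum mechanics, \eqref{eq:Q} is the outcome density of a covariant phase space measurement, and its injectivity without sampling is well understood \cite{KLSW}. On the whole of $\R^{2d}$, averaging can only lose information. On a lattice, as we shall see, it can make a non-injective measurement injective.

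\subsection{Contributions}\label{sec:contribution}

We call $(g,\nu,\cL)$ a \emph{uniqueness triple} if, for all $f,h\in\ltd$,
$$
Q_{g,\nu}f(z)=Q_{g,\nu}h(z)\ \ \forall z\in\cL\implies f\sim h .
$$
Let $B_\rho$ be the closed ball of radius $\rho$ about the origin. The covering radius of a lattice $\cL$ is the least $\rho$ with $\cL+B_\rho=\R^{2d}$. Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. The first result says that a source consisting of four generic points already removes the barrier.

\begin{theorem}\label{thm:points}
For all $d\geq1$ and $N\geq4$ there exists $\rho=\rho(d,N)>0$ with the following property. Let $\cL\subseteq\R^{2d}$ be a lattice of covering radius at most $\rho$. Then for almost every $(p_1,\dots,p_N)\in(B_\rho)^N$ and all $t_1,\dots,t_N>0$, every $f\in\ltd$ is determined up to a global phase by the numbers
$$
\sum_{j=1}^Nt_j\,|V_\varphi f(\lambda+p_j)|^2,\qquad\lambda\in\cL .
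$$
\end{theorem}

Only the sum is observed, and not its $N$ terms. The admissible tuples are described by explicit Diophantine conditions (Definition \ref{def:generic}). They include tuples arbitrarily close to the origin, and the weights $t_2,\dots,t_N$ may be arbitrarily small. Hence on a fine lattice the coherent Gaussian measurement is a limit of injective ones. The proof does not give a numerical value of $\rho$.

With a smooth average one can dispense with the density assumption altogether. Denote the symplectic form by
$$
[(x,\omega),(x',\omega')]=\omega\cdot x'-x\cdot\omega',
$$
and put $\widetilde\nu(z)=\int e^{-2\pi i[p,z]}\,d\nu(p)$. A lattice $\cL$ is called \emph{irrational} if $[\lambda,\lambda']\notin\Q$ for some $\lambda,\lambda'\in\cL$. Almost every lattice is irrational, and $\alpha\Z^d\times\beta\Z^d$ is irrational exactly when $\alpha\beta\notin\Q$.

\begin{theorem}\label{thm:sparse}
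Let $\cL\subseteq\R^{2d}$ be an irrational lattice. There exists a strictly positive probability density $\nu$ in the Schwartz class such that $(g,\nu,\cL)$ is a uniqueness triple for every $g\in\ltd$ for which $V_gg$ is non-zero on a dense set.

Moreover, if $\lambda_1,\dots,\lambda_{2d}$ is a basis of $\cL$, then $\nu$ can be taken arbitrarily close in $L^1$ to any probability density $\nu_0$ such that $\widetilde{\nu_0}$ is supported in
$$
\Pi=\{z:|[\lambda_j,z]|\leq\tfrac1{64}\text{ for }j=1,\dots,2d\}.
$$
\end{theorem}

Thus arbitrarily sparse lattices determine every signal. This is impossible for the samples of $V_gf$ itself: although they include the phases, they require density at least one \cite{Bek}. The second statement shows that the blur need only spread over a bounded number of lattice cells, up to a small part of its mass. The hypothesis on $g$ holds for all Hermite functions. Every set $S(\R^d\times\Lambda)$ contains an irrational lattice, so we obtain the following counterpart to \cite[Theorem 1.1(1)]{GL23}.

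\begin{corollary}
Let $\cL=S(\R^d\times\Lambda)$ with $S$ symplectic and $\Lambda\subseteq\R^d$ an arbitrary lattice. There exists a positive Schwartz density $\nu$ such that $(g,\nu,\cL)$ is a uniqueness triple whenever $V_gg$ is non-zero on a dense set.
\end{corollary}

Theorem \ref{thm:sparse} follows from an uncertainty principle for periodic sets. For an operator $K$ of finite rank on $\ltd$ let $\widehat K(z)=\tr(K\pi(z)^*)$, and let $\T=\R/\Z$.

\begin{theorem}\label{thm:up}
Let $k\in\N$ and $\lambda_1,\lambda_2\in\R^{2d}$ with $[\lambda_1,\lambda_2]\notin\Q$. For a Borel set $E\subseteq\T^2$ define
$$
c_k(E)=\sup\int_{\{z\,:\,([\lambda_1,z],[\lambda_2,z])\in E\}}|\widehat K(z)|^2\,dz,
$$
the supremum being taken over all $K$ of rank at most $k$ with $\|\widehat K\|_2=1$. Then the following holds:
\begin{enumerate}
\item For every $\delta>0$, each point of $\T^2$ has a neighbourhood $E$ with $c_k(E)<\delta$.
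\item If $E=[-\gamma,\gamma]^2$ with $\gamma=1/(16k^2)$, then $c_k(E)<1$.
\end{enumerate}
\end{theorem}

Not every average restores uniqueness, and the exceptional set in Theorem \ref{thm:points} is dense.

\begin{proposition}\label{prop:limits}
Let $\cL\subseteq\R^{2d}$ be any lattice. Then $(\varphi,\nu,\cL)$ is not a uniqueness triple if $\nu$ is a centred isotropic Gaussian, or if $\nu$ is supported on finitely many points of $\Q\cL$.
\end{proposition}

Several of our tools have precedents. Truncated Taylor series and norming sets are used for phase retrieval in \cite{DGLT}. There the sampling set is built so as to control $|F|^2-|H|^2$, which no lattice can do. We determine instead which sesquilinear relations can hold on a lattice. The auxiliary polynomial used for this purpose is modelled on bivariate low-degree testing \cite{PS}, and Lemma \ref{lem:two} adapts ideas from the theory of modules over quantum tori \cite{MP,BG}. Theorem \ref{thm:up} is related to Benedicks' theorem for operators of finite rank \cite{NR,Vem}, which concerns sets of finite measure. Rigidity of that kind is applied to unsampled phase retrieval in \cite{DJLT}. The proof of part (2) is in the spirit of sampling on quasicrystals \cite{MM}, and the construction of $\nu$ is reminiscent of that of complete systems of integer translates in \cite{AO}.

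\subsection{Outline}
Section \ref{sec:prelim} collects notation and elementary estimates. Sections \ref{sec:ring}--\ref{sec:proofpoints} contain the proof of Theorem \ref{thm:points}. Theorems \ref{thm:up} and \ref{thm:sparse} are proved in Sections \ref{sec:up} and \ref{sec:sparse}, which can be read independently. Section \ref{sec:limits} contains the proof of Proposition \ref{prop:limits}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Time-frequency analysis}

We refer to \cite[Chapter 3]{Gro} for the following facts. Time-frequency shifts satisfy $\pi(z)\pi(z')=e^{2\pi i[z,z']}\pi(z')\pi(z)$. Write $f\otimes h=\ip{\cdot}{h}f$, so that $\widehat{f\otimes h}=V_hf$. For operators of finite rank, the orthogonality relations and the commutation rule give
\begin{equation}\label{eq:FW}
\|\widehat K\|_2=\|K\|_{\HS},\qquad(\pi(\lambda)K\pi(\lambda)^*)\widehat{\ }\,(z)=e^{2\pi i[\lambda,z]}\widehat K(z).
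\end{equation}
Since $|V_gf(y)|^2=\ip{f\otimes f}{\pi(y)(g\otimes g)\pi(y)^*}_{\HS}$, it follows that
\begin{equation}\label{eq:QF}
Q_{g,\nu}f(y)=\int_{\R^{2d}}V_ff(z)\,\overline{V_gg(z)}\,\widetilde\nu(z)\,e^{-2\pi i[y,z]}\,dz .
\end{equation}
We identify $(x,\omega)$ with $x-i\omega\in\C^d$ and put $\ip zw=\sum_jz_j\overline{w_j}$, so that $\im\ip zw=-[z,w]$. The Bargmann transform is an injective linear map which sends $f\in\ltd$ to an entire function $F$ with
\begin{equation}\label{eq:barg}
|F(z)|e^{-\pi|z|^2/2}=|V_\varphi f(z)|\leq\|f\|_2 .
\end{equation}

\subsection{Lattices and generic displacements}

The covolume of a lattice $\cL$ is denoted by $\vol(\cL)$. Its adjoint lattice is $\cL^\circ=\{\mu:[\lambda,\mu]\in\Z\ \forall\lambda\in\cL\}$.

\begin{definition}\label{def:generic}
A tuple $(p_1,\dots,p_N)$ is called $\cL$-generic if there exist $c,C>0$ such that
\begin{enumerate}
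\item $|\re\sum_j\ip{p_j}{\mu_j}|\geq c(1+\sum_j|\mu_j|)^{-C}$ for all $\mu_1,\dots,\mu_N\in\cL^\circ$, not all zero;
\item $\dist([p_j-p_l,\mu],\Z)\geq c(1+|\mu|)^{-C}$ for all $j\neq l$ and $\mu\in\cL^\circ\setminus\{0\}$;
\item the numbers $1$ and $[p_j,p_l]$, $j<l$, are linearly independent over $\Q$.
\end{enumerate}
\end{definition}

Almost every tuple is $\cL$-generic. Indeed, (1) and (2) hold almost everywhere with $C=2dN+1$ by the Borel--Cantelli lemma, and (3) fails only on countably many zero sets of non-zero polynomials.

\subsection{Polynomials and exponential sums}

Let $\cP_m$ be the space of polynomials on $\C^d$ of degree at most $m$, and let $\|P\|_{B_r}=\max_{B_r}|P|$. For $m\geq1$ and $P,P'\in\cP_m$ we have, with $C=C(d)$,
\begin{align}
|P(z)|&\leq\max(1,|z|/r)^m\|P\|_{B_r}\leq e^{m|z|^2/r^2}\|P\|_{B_r},\label{eq:BW}\\
\|P\|_{B_r}&\leq e^{Cm}\max_{B_r\cap\R^d}|P|,\label{eq:real}\\
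\|P\|_{B_r}\|P'\|_{B_r}&\leq e^{Cm}\|PP'\|_{B_r}.\label{eq:gelfond}
\end{align}
The first two are Bernstein--Walsh inequalities. The third is Gelfond's inequality \cite[Section 1.6]{BoG}, since on the unit ball the supremum norm and the largest coefficient are comparable up to a factor $e^{Cm}$.

Let $\Lambda\subseteq\C^d$ be a lattice of covering radius at most one. Put
$$
M=\{\mu\in\C^d:\im\ip\lambda\mu\in\pi\Z\ \ \forall\lambda\in\Lambda\},\qquad e_\mu(z)=e^{\ip z\mu}.
$$
For $\mu\in M$ the function $e_\mu$ is real on $\Lambda$. If $0\neq\mu\in M$, then $\Lambda$ lies in a family of parallel hyperplanes with spacing $\pi/|\mu|$. Hence $|\mu|\geq\pi/2>1$. We write $|F|_\kappa=\sup_z|F(z)|e^{-\kappa|z|^2}$.

\begin{lemma}\label{lem:sampling}
There exists $\kappa_0=\kappa_0(d)>0$ such that the following holds for all such $\Lambda$ and all $0<\kappa\leq\kappa_0$:
\begin{enumerate}
\item If $F$ is entire and $|F|_\kappa<\infty$, then $|F|_\kappa\leq2\sup_{\lambda\in\Lambda}|F(\lambda)|e^{-\kappa|\lambda|^2}$.
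\item If $1\leq m\leq\kappa_0r^2/4$, then there is a set $S\subseteq\Lambda\cap B_r$ with $|S|=\dim\cP_m$ such that $\|P\|_{B_r}\leq2|S|e^{4m}\max_S|P|$ for all $P\in\cP_m$.
\item Every finite sum $a=\sum_{\mu\in M}c_\mu e_\mu$ satisfies
$$
\tfrac12|a|_\kappa\leq\max_\mu|c_\mu|e^{|\mu|^2/(4\kappa)}\leq2|a|_\kappa .
$$
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\section{Main results}

Theorem \ref{thm:points} is proved by contradiction. A sequence of counterexamples on finer and finer lattices becomes, after rescaling, a sequence of entire functions of smaller and smaller growth. In Section \ref{sec:ring} we form a field out of such sequences. In Section \ref{sec:disjoint} we show that the sampled identity forces linear relations over a subfield of exponential sums. Section \ref{sec:shifts} limits the number of such relations.

\subsection{A ring of slowly growing entire functions}\label{sec:ring}

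Fix a free ultrafilter on $\N$, numbers $r_n\to\infty$, and lattices $\Lambda_n\subseteq\C^d$ of covering radius at most one. Until the end of Section \ref{sec:proofpoints}, functions, numbers and lattices are sequences indexed by $n$, and the index is suppressed. Inequalities are required only for $n$ in a set of the ultrafilter, and the symbol $o(\cdot)$ refers to limits along it. The letter $\varepsilon$ denotes a positive sequence with $\varepsilon=o(1)$. The letters $c,C$ denote positive constants independent of $n$. All three may change from line to line.

\begin{definition}
A sequence $F$ of functions on $\C^d$, or on $\Lambda$, is called
\begin{align*}
\text{moderate}\quad&\text{if}\quad|F(z)|\leq e^{\varepsilon r^2+\varepsilon|z|^2}\ \text{ for all }z,\\
\text{negligible}\quad&\text{if}\quad|F(z)|\leq e^{-cr^2+\varepsilon|z|^2}\ \text{ for all }z,
\end{align*}
for some $\varepsilon$ and $c$. We denote by $\cO$ the ring of moderate sequences of entire functions modulo the ideal of negligible ones. The subring $\cA\subseteq\cO$ consists of the classes of moderate sequences of finite sums $\sum_{\mu\in M}c_\mu e_\mu$.
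\end{definition}

Sequences of numbers are treated as constant functions, and their classes are called \emph{constants}. Because we work along an ultrafilter, a sequence of numbers $x$ which is not negligible satisfies $|x|\geq e^{-o(r^2)}$. We call $\sum_{\mu\in M}c_\mu e_\mu$ a \emph{reduced sum} if all its frequencies satisfy $|\mu|\leq\varepsilon r$ and all its coefficients satisfy $|c_\mu|\leq e^{\varepsilon r^2}$.

\begin{lemma}\label{lem:ring}
\begin{enumerate}
\item Every element of $\cO$ is represented by polynomials of degree $o(r^2)$, and $\cO$ is an integral domain.
\item The elements of $\cA$ are the classes of reduced sums. A reduced sum is negligible if and only if its largest coefficient is negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of (1).} Let $F$ be moderate and put $R=\varepsilon^{-1/4}$. By Cauchy's estimate, the homogeneous part of degree $m$ of $F$ is at most $R^{-m}e^{\varepsilon r^2+\sqrt\varepsilon|z|^2}$ in modulus. So the sum of the parts of degree greater than $r^2/\log R$ is negligible. By \eqref{eq:BW}, polynomials $P$ of degree $o(r^2)$ are negligible exactly when $\|P\|_{B_r}$ is. By \eqref{eq:gelfond}, there are no zero divisors.

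\textbf{Proof of (2).} A reduced sum has $O(r^{2d})$ terms, and $|e_\mu(z)|\leq e^{\varepsilon(r^2+|z|^2)}$ for each of them. Hence it is moderate, and it is negligible if its largest coefficient is. The converse follows from Lemma \ref{lem:sampling}(3). The same lemma shows that any moderate finite sum has $|c_\mu|\leq2e^{\varepsilon r^2-|\mu|^2/(4\varepsilon)}$. Applied with $\kappa=2\varepsilon$, it then shows that the terms with $|\mu|>\sqrt\varepsilon\,r$ have a negligible sum.
\end{proof}

Let $\K\subseteq\F$ be the fields of fractions of $\cA\subseteq\cO$. By Lemma \ref{lem:ring}(2), conjugation of coefficients,
$$
a=\sum c_\mu e_\mu\ \longmapsto\ a_\times=\sum\overline{c_\mu}e_\mu,
$$
defines an involutive automorphism of $\cA$ and of $\K$. On $\Lambda$ we have $a_\times=\overline a$. This is the analogue of the operation $f\mapsto f_\times$ which produces the counterexamples in \cite{GL23}.

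\subsection{Sesquilinear relations on a lattice}\label{sec:disjoint}

We now show that the identity $a_\times=\overline a$ is the only source of relations between holomorphic and antiholomorphic functions on $\Lambda$. The integer $s$ below does not depend on $n$.

\begin{proposition}\label{prop:key}
Let $U,V\in\cO^s$ with $V\neq0$, and suppose that $\sum_jU_j\overline{V_j}$ is negligible on $\Lambda$. Then there exists $a\in\cA^s\setminus\{0\}$ with $\sum_ja_jU_j=0$.
\end{proposition}
\begin{proof}
\textbf{Step 1: An auxiliary polynomial.} Represent all $U_j,V_j$ by polynomials in $\cP_m$, where $1\leq m=o(r^2)$. Fix an integer $L\geq2$ so large that
$$
(1+1/L)^d\big(s-(1-1/L)^d\big)<s .
$$
Let $D_-,D,D_+$ be the dimensions of $\cP_{(L-1)m},\cP_{Lm},\cP_{(L+1)m}$. Then $D_+\leq(1+1/L)^dD$ and $D_-\geq(1-1/L)^dD$, so that
\begin{equation}\label{eq:count}
D_+(sD-D_-)<sD^2 .
\end{equation}
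Let $S\subseteq\Lambda\cap B_r$ be the set of $D_+$ points which Lemma \ref{lem:sampling}(2) provides for $\cP_{(L+1)m}$.

Consider the $\C^s$-valued functions $P(z,y)$ which are polynomials of degree at most $Lm$ in $z$ and of degree at most $Lm$ in $\overline y$. They form a space of dimension $sD^2$. For each $\lambda\in S$ we require that
$$
P(\lambda,y)=\overline{G_\lambda(y)V(\lambda+y)}\quad\text{for some }G_\lambda\in\cP_{(L-1)m}.
$$
The right-hand sides form a space of dimension $D_-$, so each $\lambda$ imposes $sD-D_-$ linear conditions. By \eqref{eq:count} there is a solution $P\neq0$. Normalize it by $\max_{B_r\times B_r}|P|=1$.

Some $V_j$ is not negligible, and for this $j$ we have $\|V_j(\lambda+\cdot)\|_{B_r}\geq2^{-m}\|V_j\|_{B_r}\geq e^{-o(r^2)}$. Hence \eqref{eq:gelfond} gives $\|G_\lambda\|_{B_r}\leq e^{o(r^2)}$, uniformly in $\lambda\in S$. For $y\in\Lambda$, the polynomial $z\mapsto\sum_jP_j(z,y)U_j(z+y)$ belongs to $\cP_{(L+1)m}$. Its value at $\lambda\in S$ is
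$$
\overline{G_\lambda(y)}\sum_jU_j(\lambda+y)\overline{V_j(\lambda+y)},
$$
which is at most $e^{-cr^2+\varepsilon|y|^2}$ in modulus because $\lambda+y\in\Lambda$. By the choice of $S$ and by \eqref{eq:BW},
\begin{equation}\label{eq:small}
\Big|\sum_jP_j(z,y)U_j(z+y)\Big|\leq e^{-cr^2+\varepsilon(|z|^2+|y|^2)}\qquad(z\in\C^d,\ y\in\Lambda).
\end{equation}
We fix $\varepsilon\geq1/r$ such that \eqref{eq:small} holds and $|P(z,y)|\leq e^{\varepsilon(|z|^2+|y|^2)}$ for all $z,y\in\C^d$.

\textbf{Step 2: Periodization.} Put $\kappa=12\varepsilon$ and, for $\xi\in\C^d$,
$$
\Phi(\zeta,y)=P(\zeta-y,y)e^{\kappa\ip{\zeta-y}y},\qquad
b^\xi(\zeta)=\vol(\Lambda)\sum_{y\in\Lambda}\Phi(\zeta,y)e^{2i\im\ip y\xi}.
$$
We have
$$
\varepsilon(|\zeta-y|^2+|y|^2)+\kappa\re\ip{\zeta-y}y\leq\kappa|\zeta|^2-\kappa|y|^2/4 .
$$
Also $\vol(\Lambda)\sum_{y\in\Lambda}e^{-\kappa|y|^2/4}\leq C\kappa^{-d}=e^{o(r^2)}$, because the Voronoi cell of $\Lambda$ lies in $B_1$. Thus $b^\xi$ is moderate for any choice of $\xi$. By \eqref{eq:small} with $z=\zeta-y$, the function $\sum_jb^\xi_jU_j$ is negligible.

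The Poisson summation formula gives $b^\xi=\sum_{\mu\in M}I_{\xi+\mu}$, where
$$
I_\eta(\zeta)=\int_{\C^d}\Phi(\zeta,y)e^{\ip y\eta-\ip\eta y}\,dy .
$$
Since $\Phi$ is an entire function of $(\zeta-y,\overline y)$, it is annihilated by the Wirtinger operators $\partial_{\zeta_l}+\partial_{y_l}$. Integration by parts yields $\partial_{\zeta_l}I_\eta=\overline{\eta_l}I_\eta$. Therefore $I_\eta=w(\eta)e_\eta$ with $w(\eta)=I_\eta(0)\in\C^s$, and
\begin{equation}\label{eq:series}
e_{-\xi}\,b^\xi=\sum_{\mu\in M}w(\xi+\mu)e_\mu .
\end{equation}
Evaluating the bound $|I_\eta(\zeta)|\leq C\kappa^{-d}e^{\kappa|\zeta|^2}$ at $\zeta=\eta/(2\kappa)$, we get
\begin{equation}\label{eq:w}
|w(\eta)|\leq C\kappa^{-d}e^{-|\eta|^2/(4\kappa)}.
\end{equation}

\textbf{Step 3: Non-triviality.} Write $y=u+iv$. Then $P(-y,y)$ is a polynomial in $(u,v)\in\R^{2d}$. On the complex ball of radius $r$ in $\C^{2d}$ it takes all the values of $P$ on $B_r\times B_r$. By \eqref{eq:real} in $2d$ variables, $\max_{|y|\leq r}|P(-y,y)|\geq e^{-o(r^2)}$, and so $\sup_y|\Phi(0,y)|\geq e^{-o(r^2)}$.

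Up to a linear change of variables, $w$ is the Fourier transform of $\Phi(0,\cdot)$. Hence $\int|w|\geq e^{-o(r^2)}$. As $\int|w|^{1/2}\leq C$ by \eqref{eq:w}, there exists $\xi$ with $|w(\xi)|\geq e^{-o(r^2)}$. By \eqref{eq:w} again, $|\xi|=o(r)$, so $e_{-\xi}$ is moderate.

The series \eqref{eq:series} converges in the norm $|\cdot|_{2\kappa}$ and can therefore be truncated with a negligible error. It defines an element $a\in\cA^s$ with $\sum_ja_jU_j=0$. Its coefficient $w(\xi)$ at $\mu=0$ is not negligible, so $a\neq0$ by Lemma \ref{lem:sampling}(3).
\end{proof}

\begin{theorem}[Linear disjointness]\label{thm:disjoint}
Let $U,V\in\cO^s$, and suppose that $\sum_jU_j\overline{V_j}$ is negligible on $\Lambda$. Then for all $\K$-linear maps $\ell,\ell':\F\to\K$,
$$
\sum_{j=1}^s\ell(U_j)\,\ell'(V_j)_\times=0 .
$$
\end{theorem}
\begin{proof}
We use induction on $s$. The cases $s=0$ and $V=0$ are trivial. Otherwise take $a$ from Proposition \ref{prop:key}, say with $a_s\neq0$. On $\Lambda$ we have, up to a negligible error,
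$$
a_s\sum_{j\leq s}U_j\overline{V_j}=\sum_{j<s}U_j\,\overline{(a_s)_\times V_j-(a_j)_\times V_s}.
$$
By the induction hypothesis and the relation $\sum_ja_j\ell(U_j)=0$,
$$
0=\sum_{j<s}\ell(U_j)\big(a_s\ell'(V_j)_\times-a_j\ell'(V_s)_\times\big)=a_s\sum_{j\leq s}\ell(U_j)\ell'(V_j)_\times .
$$
Division by $a_s$ completes the proof.
\end{proof}

We shall use the theorem through the following observation. Let $U_1,\dots,U_s\in\F$ and $\beta_1,\dots,\beta_s\in\K\setminus\{0\}$. Then
\begin{equation}\label{eq:isotropic}
\sum_{j=1}^s\beta_j\ell(U_j)\ell'(U_j)_\times=0\ \ \forall\ell,\ell'\implies\dim_\K\sum_{j=1}^s\K U_j\leq\frac s2 .
\end{equation}
Indeed, the vectors $(\ell(U_j))_j$ form a subspace of $\K^s$ of this dimension, and it is totally isotropic for a non-degenerate sesquilinear form.

\subsection{Generic time-frequency shifts}\label{sec:shifts}

Let $p_1,\dots,p_N\in B_1$ and $0<\alpha=o(1)$, all depending on $n$, with $N$ fixed. Define
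$$
\sigma_jF(z)=F(z+p_j),\qquad T_jF(z)=e^{-\alpha\ip z{p_j}}F(z+p_j).
$$
The $\sigma_j$ induce commuting automorphisms of $\cO$, $\cA$, $\F$ and $\K$. The $T_j$ are bijections of $\F$ with
\begin{equation}\label{eq:rel}
T_ja=\sigma_j(a)T_j\quad(a\in\K),\qquad T_jT_l=q_{jl}T_lT_j,\qquad q_{jl}=e^{-2i\alpha\im\ip{p_j}{p_l}}.
\end{equation}
In this section we assume:
\begin{enumerate}
\item[(G1)] $|\re\sum_j\ip{p_j}{\mu_j}|\geq r^{-1}e^{-\sum_j|\mu_j|}$ for all $\mu_1,\dots,\mu_N\in M$, not all zero.
\item[(G2)] $|e^{2i\im\ip{p_j-p_l}\mu}-1|\geq r^{-1}e^{-|\mu|}$ for all $j\neq l$ and $\mu\in M\setminus\{0\}$.
\item[(G3)] The constants $q_{jl}$, $j<l$, are multiplicatively independent in $\K$.
\end{enumerate}

To compute in $\K$ we expand its elements in series. Given $y\in B_r$ and $s\in\{0,1,2\}$, let $W_s$ be the Banach algebra of formal series $b=\sum_{\mu\in M}b_\mu e_\mu$ with norm
$$
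\|b\|_{W_s}=\sum_\mu|b_\mu|e^{\re\ip y\mu+s|\mu|}.
$$
A reduced sum has norm at most $e^{o(r^2)}$, and it is negligible if and only if its norm is.

\begin{lemma}\label{lem:dominant}
Let $\delta>0$, and let finitely many reduced sums be given, none of them negligible. There exists $y\in B_r$ such that each of them can be written as $\beta e_\mu(1+b)$, where $\beta$ is a number with $\log|\beta|=o(r^2)$, $\mu\in M$ satisfies $|\mu|=o(r)$, and $\|b\|_{W_2}\leq\delta$.
\end{lemma}
\begin{proof}
Since $M$ is $1$-separated, there is $R\geq1$, independent of $n$, with $\sum_{\mu\in M\setminus\{0\}}e^{-(R-2)|\mu|}\leq\delta$. For one of the given sums $\sum c_\mu e_\mu$ put
$$
u(y)=\max_\mu\big(\log|c_\mu|+\re\ip y\mu\big).
$$
This function is convex, with Lipschitz constant $o(r)$. Call $y$ good if one of the affine terms is maximal on all of $y+B_R$.

Let $\Delta(y)\geq0$ be the mean of $u$ over $y+B_{2R}$ minus $u(y)$. Suppose that $y$ is not good, and subtract from $u$ a term which is maximal at $y$. The difference at $x$ is at least $\max(0,\re\ip{x-y'}{\mu'})$ for some $y'\in y+B_R$ and $\mu'\in M\setminus\{0\}$. Hence $\Delta(y)\geq c$.

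On the other hand, let $|v|\leq2R$ and $u_v=u(\cdot+v)-u$. Then $\sup|u_v|=o(r)$, and the symmetric difference of $B_r$ and $B_r-v$ has measure $O(r^{2d-1})$. Therefore
$$
\int_{B_r}\big(u(y+v)+u(y-v)-2u(y)\big)\,dy=\int_{B_r}u_v-\int_{B_r-v}u_v=o(r^{2d}).
$$
Averaging over $v$ gives $\int_{B_r}\Delta=o(r^{2d})$. So the points which are not good fill a fraction $o(1)$ of $B_r$, and some $y\in B_r$ is good for all the given sums.

If $\mu$ is the index of the maximal term on $y+B_R$, then for all $\mu'$
$$
|c_{\mu'}|e^{\re\ip y{\mu'}}\leq e^{-R|\mu'-\mu|}|c_\mu|e^{\re\ip y\mu}.
$$
This gives the representation with $\beta=c_\mu$. It also gives $|\beta|\geq e^{-o(r^2)}$, since the largest coefficient is not negligible.
\end{proof}

\begin{lemma}\label{lem:cocycle}
\begin{enumerate}
\item If $a_1,\dots,a_N\in\K\setminus\{0\}$ and $\prod_j\sigma_j(a_j)/a_j=q$ is a constant of modulus one, then $q=1$ in $\K$.
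\item If $a\in\K$ and $\sigma_j(a)\sigma_j(a)_\times=1$ for two different indices $j$, then $a$ is a constant.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of (1).} Write $a_j=a_j'/a_j''$ with reduced sums, and apply Lemma \ref{lem:dominant} to these with $\delta=1/(16N)$. In $W_2$ we obtain
$$
a_j'(a_j'')^{-1}=\beta_je_{\mu_j}\exp(b_j),\qquad|\mu_j|=o(r),\quad\|b_j\|_{W_2}\leq4\delta .
$$
The map $\sigma_j$ multiplies the coefficient at $\mu$ by $e^{\ip{p_j}\mu}$. It is a contractive homomorphism $W_2\to W_1$ which preserves the coefficient at $0$.

By hypothesis, the reduced sum $\prod_j\sigma_j(a_j')a_j''-q\prod_ja_j'\sigma_j(a_j'')$ is negligible. The second product has an inverse in $W_1$ of norm at most $e^{o(r^2)}$. Dividing by it, we find
$$
\tau\exp(b)=q(1+b'),\qquad\tau=e^{\sum_j\ip{p_j}{\mu_j}},\qquad b=\sum_j(\sigma_jb_j-b_j),
$$
where $\|b'\|_{W_1}$ is negligible and $\|b\|_{W_1}\leq1/2$. The element $b-\log(1+b')$ has norm less than $\log2$, and its exponential is the scalar $q/\tau$. So it equals the scalar $\log(q/\tau)$. The coefficient of $b$ at $0$ vanishes, and therefore $\log(q/\tau)$ is negligible. Taking real parts and using (G1), we see that all $\mu_j$ vanish. Thus $\tau=1$, and $q-1$ is negligible.

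\textbf{Proof of (2).} Let $\overline\sigma_j$ be the automorphism of $\K$ which multiplies the coefficient at $\mu$ by $e^{\ip\mu{p_j}}$. Then $\sigma_j(a)_\times=\overline\sigma_j(a_\times)$, so the hypothesis for the index $j$ reads $\overline\sigma_j^{-1}\sigma_j(a)=1/a_\times$. If it holds for $j$ and $l$, then $\vartheta a=a$, where $\vartheta$ multiplies the coefficient at $\mu$ by $e^{2i\im\ip{p_j-p_l}\mu}$.

Write $a=a'/a''$ with reduced sums, apply Lemma \ref{lem:dominant} to $a''$ with $\delta=1/2$, and put $b=a'(a'')^{-1}\in W_1$. Then $\|b\|_{W_1}\leq e^{o(r^2)}$. Since $\vartheta$ is an isometry of $W_1$ and $\vartheta(a')a''-a'\vartheta(a'')$ is negligible, $\|\vartheta b-b\|_{W_1}$ is negligible. Let $b_0$ be the coefficient of $b$ at $0$. By (G2),
$$
\|b-b_0\|_{W_0}\leq r\,\|\vartheta b-b\|_{W_1}.
$$
Hence the reduced sum $a'-b_0a''=a''(b-b_0)$ is negligible, that is, $a=b_0$.
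\end{proof}

\begin{lemma}\label{lem:two}
Let $X\neq\{0\}$ be a finite-dimensional $\K$-subspace of $\F$. There are no indices $u\neq v$ with
$$
T_uX+T_vX\subseteq\sum_{j\neq u,v}T_jX .
$$
The same holds with all $T_j$ replaced by $T_j^{-1}$.
\end{lemma}
\begin{proof}
Replacing each $p_j$ by $-p_j$ preserves (G1)--(G3) and replaces $T_j$ by a non-zero constant multiple of $T_j^{-1}$. So it suffices to prove the first statement.

For $I\subseteq\{1,\dots,N\}$ let $\cD_I$ be the ring of Laurent polynomials over $\K$ in symbols $T_j$, $j\in I$, multiplied according to \eqref{eq:rel}. As an iterated skew Laurent ring it is a Noetherian domain. It therefore has a skew field of fractions $\D_I$, and $\D_I\otimes_{\cD_I}(\cdot)$ is exact \cite{GW}. The field $\F$ is a left $\cD_I$-module.

Suppose that the inclusion holds, and let $J$ be the set of indices other than $u,v$. Then $Y=\cD_JX$ is mapped into itself by $T_u$ and $T_v$.

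\textbf{Step 1: Reduction to finite dimension.} Choose $I\subseteq J$ maximal such that $Z=\D_I\otimes_{\cD_I}Y\neq\{0\}$; the empty set has this property. Conjugation by $T_j$ defines an automorphism $\tau_j$ of $\cD_I$ and of $\D_I$. Thus every $T_j$ induces an injective $\tau_j$-semilinear map of $Z$, which is bijective for $j\in J$.

Let $j\in J\setminus I$. By maximality, each $G\in Y$ is annihilated by a non-zero element of $\cD_{I\cup\{j\}}$. The vectors $T_j^kG$, $k\in\Z$, therefore satisfy a linear recurrence over $\D_I$ and span a finite-dimensional subspace of $Z$. It follows that, for any finite-dimensional subspace $Z'\subseteq Z$, the space $\sum_{k\in\Z}T_j^kZ'$ is finite-dimensional. Start with the span of the image of $X$, and apply this operation for each $j\in J\setminus I$ in turn. The $T_j$ commute up to scalars, so the result is invariant under $\cD_J$ and equals $Z$. Hence $s=\dim Z$ is finite, and $T_u,T_v$ are bijective on $Z$.

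\textbf{Step 2: Determinants.} Choose a basis of $Z$, and let the rows of $A,B\in\mathrm{GL}_s(\D_I)$ be the coordinates of its images under $T_u,T_v$. By \eqref{eq:rel},
\begin{equation}\label{eq:matrix}
\tau_u(B)A=q_{uv}\,\tau_v(A)B .
\end{equation}
Let $\Gamma$ be the group of non-zero monomials in $\cD_I$. Let $\Gamma_0$ be the subgroup of $\K\setminus\{0\}$ generated by all $\sigma_j(a)/a$, with $1\leq j\leq N$ and $a\neq0$, and by the $q_{jl}$ with $\{j,l\}\neq\{u,v\}$. Then $\Gamma_0$ is normal in $\Gamma$, the quotient $\Gamma/\Gamma_0$ is abelian, and $\tau_u,\tau_v$ act trivially on it.

Taking the lexicographically leading monomial is a multiplicative map $\cD_I\setminus\{0\}\to\Gamma$. It induces a homomorphism $\D_I\setminus\{0\}\to\Gamma/\Gamma_0$ which is invariant under $\tau_u$ and $\tau_v$. The Dieudonn\'e determinant is a homomorphism from $\mathrm{GL}_s(\D_I)$ to the abelianization of $\D_I\setminus\{0\}$. It commutes with automorphisms of $\D_I$ and sends a diagonal matrix to the product of its entries \cite[Chapter IV]{Art}. Applying both homomorphisms to \eqref{eq:matrix} gives $q_{uv}^s\in\Gamma_0$.

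Thus a non-trivial monomial in the $q_{jl}$, $j<l$, has the form $\prod_j\sigma_j(a_j)/a_j$. By Lemma \ref{lem:cocycle}(1) it equals $1$, which contradicts (G3).
\end{proof}

Suppose that the spaces $T_jX$ are added up one after another, in any order. By Lemma \ref{lem:two}, \emph{the dimension fails to increase in at most one step}. In particular, for $0\neq G\in\F$ and $I\subseteq\{1,\dots,N\}$,
\begin{equation}\label{eq:line}
\dim_\K\sum_{j\in I}\K\,T_jG\geq|I|-1,\qquad\dim_\K\sum_{j\in I}\K\,T_j^{-1}G\geq|I|-1 .
\end{equation}

\subsection{Uniqueness for finitely many displacements}\label{sec:proofpoints}

\begin{theorem}[Thm.~\ref{thm:points} in Sec.~\ref{sec:contribution}]
For $d\geq1$ and $N\geq4$ there exists $\rho>0$ such that $(\varphi,\sum_jt_j\delta_{p_j},\cL)$ is a uniqueness triple whenever $\cL$ has covering radius at most $\rho$, the tuple $(p_1,\dots,p_N)\in(B_\rho)^N$ is $\cL$-generic, and $t_1,\dots,t_N>0$.
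\end{theorem}
\begin{proof}
\textbf{Step 1: Passage to $\cO$.} Suppose that the statement fails for $\rho=1/n$, for every $n$. Let $\cL,p_j,t_j$ and $f\nsim h$ be a counterexample with $\|f\|_2,\|h\|_2\leq1$. Put $\Lambda=\cL/\rho$, so that $M=\pi\rho\cL^\circ$. Put $\alpha=\pi\rho^2$, and write $p_j$ from now on for $p_j/\rho$. Let $F(z)$ and $H(z)$ be the Bargmann transforms of $f$ and $h$ evaluated at $\rho z$. By \eqref{eq:barg}, $|F|_{\alpha/2}\leq1$ and $|H|_{\alpha/2}\leq1$. After absorbing $e^{-\alpha|p_j|^2}$ into $t_j$, the equality of the samples becomes
\begin{equation}\label{eq:data}
\sum_{j=1}^Nt_j\big(|T_jF|^2-|T_jH|^2\big)=0\quad\text{on }\Lambda .
\end{equation}

For large $n$ the functions $F,H$ are linearly independent over $\C$. Otherwise, say, $H=\tau F$ with $F\neq0$ and $|\tau|\neq1$. Then $T_1F$ vanishes on $\Lambda$ by \eqref{eq:data}, contrary to Lemma \ref{lem:sampling}(1).

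We have not yet chosen $r$. For each large $n$ take $r\geq n$ so large that
\begin{itemize}
\item (G1) and (G2) hold, and $1/r\leq t_j\leq r$ for all $j$;
\item $|\prod_{j<l}q_{jl}^{k_{jl}}-1|\geq1/r$ for all integers $k_{jl}\in[-n,n]$, not all zero;
\item $|F(z_1)H(z_2)-F(z_2)H(z_1)|\geq1/r$ for some $z_1,z_2\in B_r$.
\end{itemize}
This is possible by Definition \ref{def:generic}. Now (G3) holds, and the $t_j$ are non-zero constants. Moreover, $F$ and $H$ are non-zero elements of $\cO$, and $H/F$ is not a constant.

Theorem \ref{thm:disjoint} applied to \eqref{eq:data} gives, for all $\ell,\ell'$,
\begin{equation}\label{eq:formal}
\sum_{j=1}^Nt_j\big(\ell(T_jF)\ell'(T_jF)_\times-\ell(T_jH)\ell'(T_jH)_\times\big)=0 .
\end{equation}

\textbf{Step 2: $H/F$ belongs to $\K$.} Suppose that $X=\K F+\K H$ has dimension two. By \eqref{eq:isotropic} and \eqref{eq:formal}, $\dim\sum_jT_jX\leq N$. Add up the planes $T_jX$ in any order. The dimension starts at two and increases in at least $N-2$ of the remaining $N-1$ steps. Hence $\dim\sum_jT_jX=N$, and no step increases the dimension by two.

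Since the order is arbitrary, any two of the planes $T_jX$ intersect non-trivially. Planes with this property lie in a common three-dimensional space or share a non-zero vector. The first case is excluded by $N\geq4$. In the second case there is $G\neq0$ with $T_j^{-1}G\in X$ for all $j$, and \eqref{eq:line} gives $2\geq N-1$. This is again impossible. Thus $H=aF$ with $a\in\K$.

\textbf{Step 3: $H/F$ is a constant.} Now $T_jH=\sigma_j(a)T_jF$, and \eqref{eq:formal} becomes
$$
\sum_{j=1}^Nt_j\big(1-\sigma_j(a)\sigma_j(a)_\times\big)\ell(T_jF)\ell'(T_jF)_\times=0 .
$$
Let $I$ be the set of $j$ with $\sigma_j(a)\sigma_j(a)_\times\neq1$. By \eqref{eq:isotropic} and \eqref{eq:line}, $|I|-1\leq|I|/2$, so $|I|\leq2$. At least two indices lie outside $I$, and Lemma \ref{lem:cocycle}(2) shows that $a$ is a constant. This contradicts Step 1.
\end{proof}

\subsection{An uncertainty principle for periodic sets}\label{sec:up}

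The conventions of Section \ref{sec:ring} are no longer in force.

\begin{proof}[Proof of Theorem \ref{thm:up}]
Put $\theta=[\lambda_1,\lambda_2]$. Let $U,V$ be unitary operators on any Hilbert space with $UV=e^{2\pi i\theta}VU$. Conjugation by $U$ and conjugation by $V$ are commuting unitaries on the Hilbert--Schmidt class. So each $K$ with $\|K\|_{\HS}=1$ has a spectral probability measure $m$ on $\T^2$, given by
$$
\int e^{2\pi i(jx_1+lx_2)}\,dm(x)=\ip{U^jV^lKV^{-l}U^{-j}}{K}_{\HS}.
$$
Let $\mathcal M$ be the set of these measures, for all such $U,V$ and all $K$ of rank at most $k$. Taking $U=\pi(\lambda_1)$ and $V=\pi(\lambda_2)$ in \eqref{eq:FW}, we see that $c_k(E)\leq\sup_{m\in\mathcal M}m(E)$.

The set $\mathcal M$ is weakly compact. Indeed, given $U_n,V_n$ and singular value decompositions $K_n=\sum_{j\leq k}s_{j,n}u_{j,n}\otimes v_{j,n}$, pass to the ultraproduct of the Hilbert spaces. This yields $U,V,K$ of the same kind, whose measure has the limiting Fourier coefficients. For closed $E$ the map $m\mapsto m(E)$ is upper semicontinuous. By compactness it therefore suffices to prove, for (1), that no $m\in\mathcal M$ has an atom, and for (2), that no $m\in\mathcal M$ is supported in $[-\gamma,\gamma]^2$.

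\textbf{Proof of (1).} An atom gives a Hilbert--Schmidt operator $K'\neq0$ which is an eigenvector of both conjugations. Then $K'^*K'$ is compact and commutes with $U$ and $V$. One of its eigenspaces is an invariant subspace of finite dimension $s\geq1$. Taking determinants there gives $e^{2\pi is\theta}=1$, a contradiction.

\textbf{Proof of (2).} Suppose that $m$ is supported in $[-\gamma,\gamma]^2$. Let $P$ be the projection-valued measure of $U$ on $\T$. The first marginal of $m$ is the image, under $(x,x')\mapsto x-x'$, of the measure $I\times I'\mapsto\|P(I)KP(I')\|_{\HS}^2$. Hence
\begin{equation}\label{eq:band}
P(I)KP(I')=0\quad\text{if }\dist(I,I')>\gamma .
\end{equation}
Let $A\subseteq\T$ be the support of the measure $I\mapsto\|P(I)K\|_{\HS}^2$. Suppose that $A$ contains $k+1$ points at mutual distances greater than $2\gamma$, and let $I_0,\dots,I_k$ be small arcs around them. By \eqref{eq:band}, the adjoints of the non-zero operators $P(I_j)K$ have mutually orthogonal ranges. This is impossible, since $K^*$ has rank at most $k$. So $A$ is covered by $k$ arcs of length $4\gamma$, and $A-A$ is covered by finitely many arcs of total length $8k^2\gamma=1/2$.

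The range of $K$ lies in that of $P(A)$, which $V^l$ maps onto the range of $P(A+l\theta)$. Thus
$$
\psi(l)\coloneqq\|K^*V^lK\|_{\HS}^2=\ip{V^lKK^*V^{-l}}{KK^*}_{\HS}
$$
vanishes whenever $l\theta\notin A-A$. By equidistribution, this happens for a set of integers of lower density at least $1/2$.

Property \eqref{eq:band} also holds for the spectral projections of $V$, and hence it holds for $KK^*$ with $2\gamma$ in place of $\gamma$. So $\psi$ is the Fourier transform of a positive measure on $[-2\gamma,2\gamma]$. It extends to an entire function with $|\psi(\zeta)|\leq\psi(0)e^{4\pi\gamma|\im\zeta|}$ and $\psi(0)>0$. Let $Z(t)$ be the number of its zeros in $|\zeta|\leq t$. Then $Z(t)\geq t-o(t)$, while Jensen's formula gives
$$
\int_0^R\frac{Z(t)}t\,dt\leq8\gamma R\leq\frac R2 .
$$
This is a contradiction for large $R$.
\end{proof}

\subsection{Uniqueness on irrational lattices}\label{sec:sparse}

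We shall place $\widetilde\nu$ on many small balls which are disjoint modulo $\cL^\circ$, so that sampling causes no aliasing. Continuity then carries the information from these balls to their closure, which is much larger.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
\textbf{Step 1: The spectrum.} Two of the basis vectors, say $\lambda_1$ and $\lambda_2$, have an irrational symplectic product. For a Borel set $E\subseteq\R^{2d}$, let $c(E)$ be the supremum of $\int_E|\widehat K|^2$ over all $K$ of rank at most two with $\|\widehat K\|_2=1$. The $\cL^\circ$-translates of $\Pi$ are disjoint. By Theorem \ref{thm:up}(2) with $k=2$, the set $E_0=\Pi+\cL^\circ$ satisfies $c(E_0)=1-\eta$ for some $\eta>0$.

Let $O_1,O_2,\dots$ be a base of the topology of $\R^{2d}$. We define closed, symmetric, $\cL^\circ$-periodic sets $E_n$ inductively. If $O_n\subseteq E_{n-1}$, put $\Omega_n=\emptyset$. Otherwise choose an open ball $\Omega_n$ with closure in $O_n\setminus E_{n-1}$ and with centre outside $\frac12\cL^\circ$. By Theorem \ref{thm:up}(1), we can take it so small that the sets $\pm\overline{\Omega_n}+\mu$, $\mu\in\cL^\circ$, are pairwise disjoint, and that their union $E_n'$ satisfies $c(E_n')\leq2^{-n-1}\eta$. Put $E_n=E_{n-1}\cup E_n'$, where $E_n'=\emptyset$ in the first case. The set $E=\bigcup_nE_n$ satisfies
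\begin{equation}\label{eq:E}
c(E)\leq1-\eta/2,\qquad\R^{2d}\setminus E\subseteq\overline{\textstyle\bigcup_n\Omega_n}.
\end{equation}
The inclusion holds because every $O_n$ which contains a point outside $E$ contains a non-empty ball $\Omega_n$.

\textbf{Step 2: The kernel.} Call the support of $\widetilde\nu$ the spectrum of $\nu$. Let $\chi$ be a Schwartz probability density with spectrum in $\Pi$ and $\chi(0)>0$. Let $\nu_0$ be as in the theorem, for instance $\nu_0=\chi$. We may assume that $\nu_0$ is a Schwartz function with $\nu_0(p)\geq\delta e^{-\sqrt{|p|}}$ for some $\delta>0$. To arrange this, dilate $\nu_0$ slightly, multiply it by $\chi(t\,\cdot)/\chi(0)$ with small $t$, add a small multiple of $\chi*e^{-\sqrt{|\cdot|}}$, and normalize. These changes are arbitrarily small in $L^1$ and keep the spectrum in $\Pi$.

For each $n$ choose a real function $\psi_n$ such that $\widetilde{\psi_n}$ is even, positive on $\pm\Omega_n$, zero elsewhere, and of Gevrey order $3/2$. Then $\psi_n$ is a Schwartz function with integral zero, and $|\psi_n(p)|\leq C_ne^{-\sqrt{|p|}}$. If the numbers $\delta_n>0$ are small enough, then
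$$
\nu=\nu_0+\sum_n\delta_n\psi_n
$$
converges in the Schwartz class, is a strictly positive probability density, and is as close to $\nu_0$ as desired. For $z\in\Omega_n$ we have $\widetilde\nu(z)\neq0$, while $\widetilde\nu(z+\mu)=0$ for all $\mu\in\cL^\circ\setminus\{0\}$.

\textbf{Step 3: Uniqueness.} Suppose that $Q_{g,\nu}f=Q_{g,\nu}h$ on $\cL$, and put $K=f\otimes f-h\otimes h$. By \eqref{eq:QF}, all Fourier coefficients of the $\cL^\circ$-periodization of the integrable function $\widehat K\,\overline{V_gg}\,\widetilde\nu$ vanish. On $\Omega_n$ this periodization has only one term. Hence the continuous function $\widehat K\,\overline{V_gg}$ vanishes on $\Omega_n$. Since $V_gg\neq0$ on a dense set, $\widehat K$ vanishes on every $\Omega_n$, and by continuity on the closure of their union. Now \eqref{eq:E} gives
$$
\|\widehat K\|_2^2=\int_E|\widehat K|^2\leq(1-\eta/2)\|\widehat K\|_2^2 .
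$$
Thus $K=0$, which means that $f\sim h$.
\end{proof}

\begin{remark}[Mixed states]
Fix $s\in\N$, and run the same proof with $k=2s$ and with $1/(64s^2)$ in place of $1/64$. It gives a kernel $\nu$, depending on $s$ and on the irrational lattice $\cL$, for which the samples of $\sum_{j\leq s}Q_{g,\nu}f_j$ determine the operator $\sum_{j\leq s}f_j\otimes f_j$, for the same windows $g$.
\end{remark}

\subsection{Averages for which the barrier persists}\label{sec:limits}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
We use the pairs of Gaussians from \cite{AW,GL23}. For $w\neq0$ let $f_\pm$ have the Bargmann transforms $e^{\pi\ip zw}\pm ie^{-\pi\ip zw}$. Then $f_+\nsim f_-$, and by \eqref{eq:barg}
$$
|V_\varphi f_+(z)|^2-|V_\varphi f_-(z)|^2=4e^{-\pi|z|^2}\sin(2\pi\im\ip zw).
$$
If $\nu$ is supported in $\frac1k\cL$ for some $k\in\N$, choose $w\in k\cL^\circ$. Then the right-hand side vanishes on $\frac1k\cL$. If $\nu$ is a centred isotropic Gaussian, then the average of the right-hand side is a Gaussian times $\sin(2\pi\beta\im\ip zw)$, where $\beta\in(0,1)$ depends only on the variance of $\nu$. In this case choose $w\in\beta^{-1}\cL^\circ$.
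\end{proof}

\section{Conclusion}

The non-uniqueness theory of \cite{GL23} holds for every window, but it does not extend to incoherent mixtures of windows. For the Gaussian window on a fine lattice, four small generic displacements restore uniqueness on all of $\ltd$. On an irrational lattice, a suitably designed smooth blur does so at any density.

Both theorems concern exact data and a known measure $\nu$, and neither gives a stability estimate. The kernel in Theorem \ref{thm:sparse} depends on the lattice and is not compactly supported. We do not know whether Theorem \ref{thm:points} holds for $N=2$ and $N=3$, or whether Theorem \ref{thm:sparse} holds for sparse lattices on which the symplectic form is rational.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sampling}}

\textbf{Proof of (1).} Assume that $|F|_\kappa=1$, and choose $z_0$ with $|F(z_0)|e^{-\kappa|z_0|^2}\geq3/4$. The entire function
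$$
G(\zeta)=F(z_0+\zeta)e^{-2\kappa\ip\zeta{z_0}-\kappa|z_0|^2}
$$
satisfies $|G(\zeta)|e^{-\kappa|\zeta|^2}=|F(z_0+\zeta)|e^{-\kappa|z_0+\zeta|^2}$. In particular $|G(\zeta)|\leq e$ for $|\zeta|\leq\kappa^{-1/2}$. By the Schwarz lemma, $|G(\zeta)-G(0)|\leq2e\sqrt\kappa$ for $|\zeta|\leq1$. Choose such a $\zeta$ with $z_0+\zeta\in\Lambda$. If $\kappa\leq10^{-3}$, then $|G(\zeta)|e^{-\kappa|\zeta|^2}\geq1/2$.

\textbf{Proof of (2).} Let $\kappa=4m/r^2$ and $P\in\cP_m$. If $|z|=tr$ with $t\geq1$, then \eqref{eq:BW} for the ball $B_{r/2}$ gives
$$
|P(z)|e^{-\kappa|z|^2}\leq(2te^{1-4t^2})^m|P|_\kappa\leq\tfrac14|P|_\kappa .
$$
Hence only points of $\Lambda\cap B_r$ matter in (1), and
$$
\|P\|_{B_r}\leq e^{4m}|P|_\kappa\leq2e^{4m}\max_{\Lambda\cap B_r}|P|.
$$
Choose $S\subseteq\Lambda\cap B_r$ with $\dim\cP_m$ elements so as to maximize the modulus of the Vandermonde determinant. The maximum is positive by the last inequality. By Cramer's rule, the Lagrange polynomials of $S$ are bounded by one on $\Lambda\cap B_r$. Thus $\max_{\Lambda\cap B_r}|P|\leq|S|\max_S|P|$.

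\textbf{Proof of (3).} We have
$$
|e_\mu(z)|e^{-\kappa|z|^2}=e^{|\mu|^2/(4\kappa)}\,e^{-|2\kappa z-\mu|^2/(4\kappa)}.
$$
Since $M$ is $1$-separated, at most one $\mu\in M$ satisfies $|2\kappa z-\mu|<1/2$. If $\kappa_0$ is small enough, the last factors for all other $\mu$ add up to at most $1/2$. This gives the first inequality. For the second, evaluate $a$ at $z=\mu/(2\kappa)$, where $\mu$ is an index at which the maximum is attained. \qed

\begin{thebibliography}{99}

\bibitem{AW} R.~Alaifari and M.~Wellershoff, \emph{Phase retrieval from sampled Gabor transform magnitudes: counterexamples}, J. Fourier Anal. Appl. 28 (2022); arXiv:2010.01078.

\bibitem{Art} E.~Artin, \emph{Geometric Algebra}, Interscience, 1957.

\bibitem{AO} A.~Atzmon and A.~Olevskii, \emph{Completeness of integer translates in function spaces on $\R$}, J. Approx. Theory 87 (1996).

\bibitem{Bek} B.~Bekka, \emph{Square integrable representations, von Neumann algebras and an application to Gabor analysis}, J. Fourier Anal. Appl. 10 (2004).

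\bibitem{BoG} E.~Bombieri and W.~Gubler, \emph{Heights in Diophantine Geometry}, Cambridge University Press, 2006.

\bibitem{BG} C.~J.~B.~Brookes and J.~R.~J.~Groves, \emph{Modules over crossed products of a division ring by an abelian group I}, J. Algebra 229 (2000).

\bibitem{DGLT} J.~de Dios Pont, J.~Greilhuber, L.~Liehr and M.~A.~Taylor, \emph{Phase retrieval from a uniformly discrete point set}, arXiv:2609.28341.

\bibitem{DJLT} J.~de Dios Pont, P.~Jaming, L.~Liehr and M.~A.~Taylor, \emph{Prescribed holes in the time frequency plane and ptychographic phase retrieval}, arXiv:2611.40713.

\bibitem{GW} K.~R.~Goodearl and R.~B.~Warfield, Jr., \emph{An Introduction to Noncommutative Noetherian Rings}, 2nd ed., Cambridge University Press, 2004.

\bibitem{Gro} K.~Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}, Birkh\"auser, 2001.

\bibitem{GLinj} P.~Grohs and L.~Liehr, \emph{Injectivity of Gabor phase retrieval from lattice measurements}, arXiv:2008.07238.

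\bibitem{GL22} P.~Grohs and L.~Liehr, \emph{On foundational discretization barriers in STFT phase retrieval}, J. Fourier Anal. Appl. 28 (2022), Paper No.~39.

\bibitem{GL23} P.~Grohs and L.~Liehr, \emph{Non-uniqueness theory in sampled STFT phase retrieval}, arXiv:2207.05628.

\bibitem{GLsqrt} P.~Grohs and L.~Liehr, \emph{Phaseless sampling on square-root lattices}, arXiv:2209.11127.

\bibitem{GLRmulti} P.~Grohs, L.~Liehr and M.~Rathmair, \emph{Multi-window STFT phase retrieval: lattice uniqueness}, J. Funct. Anal. 288 (2025), Paper No.~110733.

\bibitem{GLRfock} P.~Grohs, L.~Liehr and M.~Rathmair, \emph{Phase retrieval in Fock space and perturbation of Liouville sets}, arXiv:2308.00385.

\bibitem{KLSW} J.~Kiukas, P.~Lahti, J.~Schultz and R.~F.~Werner, \emph{Characterization of informational completeness for covariant phase space observables}, arXiv:1204.3188.

\bibitem{MM} B.~Matei and Y.~Meyer, \emph{Simple quasicrystals are sets of stable sampling}, Complex Var. Elliptic Equ. 55 (2010).

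\bibitem{MP} J.~C.~McConnell and J.~J.~Pettit, \emph{Crossed products and multiplicative analogues of Weyl algebras}, J. London Math. Soc. (2) 38 (1988).

\bibitem{NR} E.~K.~Narayanan and P.~K.~Ratnakumar, \emph{Benedick's theorem for the Heisenberg group}, arXiv:0909.1620.

\bibitem{PS} A.~Polishchuk and D.~A.~Spielman, \emph{Nearly-linear size holographic proofs}, Proc. 26th ACM Symposium on Theory of Computing, 1994.

\bibitem{SZ} W.~Sun and M.~Zhou, \emph{Sampling density for multi-window STFT phase retrieval}, arXiv:2611.04877.

\bibitem{TM} P.~Thibault and A.~Menzel, \emph{Reconstructing state mixtures from diffraction measurements}, Nature 494 (2013).

\bibitem{Vem} M.~K.~Vemuri, \emph{Benedicks' theorem for the Weyl transform}, arXiv:1604.06940.

\end{thebibliography}

\end{document}
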